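\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}

\title[Singularity of random matrices with Markov dependence]{On the singularity probability of large random matrices with Markov dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60J10, 82B20}
\keywords{random matrix, singularity probability, dependent entries, Markov random field, Ising model}

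\begin{document}

\begin{abstract}
We study $n\times n$ matrices whose entries form a Markov random field of finite range on a finite set of real numbers, with conditional probabilities bounded away from zero. If the sequence of columns is stationary and reversible in a sense made precise below, then the probability of singularity equals, up to a factor $e^{o(n)}$, the probability that a bounded number of rows or columns are linearly dependent. No mixing assumption is needed. For the zero-field planar Ising model at any inverse temperature $0<\beta<\infty$ we find the exact asymptotics: almost every singular matrix has two equal neighboring rows or columns. At the critical point the singularity probability is $(2^{1/4}e^{-G/\pi}+o(1))^n$, where $G$ is Catalan's constant. The proof counts kernel vectors modulo powers of a fixed prime.
\end{abstract}

\maketitle

\section{Introduction}

A recurring question in random matrix theory is how much of the dependence between the entries can be seen in the spectrum. For the global distribution of the eigenvalues, the usual answer is that only the covariances matter. In this paper we ask the same question for the event that zero is an eigenvalue.

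Specifically, let $\X_n$ be an $n\times n$ matrix with entries in a finite set of real numbers, and let
\[
\mathbf W_n=\frac1n\X_n\X_n^T
\]
be its sample covariance matrix. Friesen and L\"owe \cite{FL} found the limiting spectral distribution of such matrices for independent columns drawn from Markov chains or one-dimensional Gibbs measures, under a symmetry condition, and they proposed an extension to certain Markov random fields. The limiting distribution is now known for very general processes and fields \cite{BMP,MP}. It does not tell us whether $\mathbf W_n$ is invertible. We want to determine $\P(\det\X_n=0)$ and to identify the cause of singularity.

For independent entries this is a classical problem. Koml\'os \cite{Kom} showed that a random sign matrix is singular with probability $o(1)$, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} gave an exponential bound. After the improvements in \cite{TV,BVW}, Tikhomirov \cite{Tik} obtained the correct rate $(1/2+o(1))^n$. Litvak and Tikhomirov \cite{LT} found the exact asymptotics for sparse Bernoulli matrices, and Jain, Sah and Sawhney \cite{JSS} did so for every finitely supported law that is not uniform. Uniform laws are treated in a recent preprint of Hu, Song and Wu \cite{HSW}. In all these cases, singularity is caused by one or two rows or columns. Sharp rates are also known for some models in which the dependence comes from a constraint, such as independent rows with a prescribed sum \cite{JSS} or symmetry of the matrix \cite{OAI}.

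These results do not apply to a Markov random field, in which neither the entries, nor the rows, nor the columns need be independent. To our knowledge, the rate was not known even for independent Markov columns. Our aim is to show that singularity remains a local phenomenon under Markov dependence. We prove a bound for all finite range fields with uniformly positive conditional probabilities. It gives the exponential rate for independent copies of a positive Markov chain, and for fields whose columns are stationary and reversible. For the planar Ising model it leads to an explicit asymptotic formula above, at, and below the critical temperature.

Several ideas in the proof have predecessors. That vectors with poor anti-concentration are superexponentially rare is Tikhomirov's insight \cite{Tik}. The gap between Shannon entropy and collision probability was exploited in \cite{LT,JSS}. Fourier analysis modulo prime powers is standard in the study of random cokernels \cite{Map,Wood}. The device of fixing a part of low entropy, so that all that remains has high entropy, is familiar from complexity theory \cite{GLMWZ}. Our main new tool is an equidistribution lemma modulo exponentially large prime powers, which treats a whole strip of dependent columns at once.

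Section \ref{model} contains the assumptions and the main results, and Section \ref{examples} gives examples. The general bound is proved in Section \ref{proof}, and the Ising model is treated in Section \ref{isingproof}.

\section{The Model and the Main Results}\label{model}

Fix a finite set $S\subset\R$ with at least two elements, a number $\kappa>0$ and an integer $R\ge1$. Let $\X_n=(a(i,j))_{1\le i,j\le n}$ be a random matrix with entries in $S$ and columns $x_1,\dots,x_n$. Distances between sites $(i,j)$ are taken in the maximum norm, and a site is \emph{interior} if $R<i,j\le n-R$. We impose two conditions on the conditional law of an entry, given all other entries of $\X_n$:

\begin{enumerate}
\item[(A1)] at every site, it gives mass at least $\kappa$ to each element of $S$;
\item[(A2)] at every interior site, it depends only on the entries within distance $R$.
\end{enumerate}

These conditions hold for an $n\times n$ window of any Gibbs measure on $S^{\Z^2}$ with a bounded interaction of finite range. They also hold in finite volume with free, periodic or fixed boundary conditions. Neither stationarity nor uniqueness of the Gibbs measure is required.

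Put $d:=2R+(R+1)\lceil16\kappa^{-3}\rceil$, and let $\Loc_n$ be the event that some set of at most $d$ rows, or of at most $d$ columns, is linearly dependent. Further, let $\omega_j$ be the conditional probability of the observed value of $x_j$, given $x_1,\dots,x_{j-1}$, and define
\[
\gamma_n(\ell):=\max_{j_1<\dots<j_\ell}\E\big[(\omega_{j_1}\cdots\omega_{j_\ell})^{1/\ell}\big].
\]
Note that $\E\,\omega_j$ is the probability that two conditionally independent samples of the $j$-th column agree, given the preceding columns. Our central result is the following.

\begin{theorem}\label{main}
Assume (A1) and (A2). For any $\varepsilon>0$, $\ell\in\N$ and $n\ge n_0(S,\kappa,R,\varepsilon,\ell)$,
\[
\P(\Loc_n)\le\P(\det\X_n=0)\le\P(\Loc_n)+e^{\varepsilon n}\gamma_n(\ell).
\]
\end{theorem}

The error term is itself controlled by a local relation under the following reversibility condition:

\begin{enumerate}
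\item[(A3)] the law of $(x_1,\dots,x_n)$ is a limit of laws of sequences $(\Psi(\xi_1),\dots,\Psi(\xi_n))$, where $(\xi_j)_{j\in\Z}$ is a stationary reversible Markov chain on a finite set and $\Psi$ maps this set to $S^n$. The set, the chain and $\Psi$ may all vary.
\end{enumerate}

\begin{corollary}\label{rev}
Assume (A1), (A2) and (A3). For any $\varepsilon>0$ and all large $n$,
\[
\P(\det\X_n=0)\le\P(\Loc_n)+e^{\varepsilon n}\,\P(x_1=x_3).
\]
In particular, $\P(\det\X_n=0)=e^{o(n)}\,\P(\Loc_n)$.
\end{corollary}

\begin{proof}
Suppose first that $x_j=\Psi(\xi_j)$. Given $\xi_{j-1}$, the variables $\xi_{j-2}$ and $\xi_j$ are independent and equally distributed. By Jensen's inequality and the Markov property,
\[
\E\,\omega_j=\E\sum_x\P(x_j=x\mid x_1,\dots,x_{j-1})^2\le\E\sum_x\P(x_j=x\mid\xi_{j-1})^2=\P(x_1=x_3).
\]
The inequality $\E\,\omega_j\le\P(x_1=x_3)$ passes to strictly positive limit laws. Now take $\ell=1$ in Theorem \ref{main}.
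\end{proof}

For the Ising model we can say much more. Consider the nearest neighbor model on $\Z^2$ with spins $\pm1$, zero field and inverse temperature $\beta\in(0,\infty)$. Its critical point is given by $\sinh2\beta_c=1$. Put $\tau:=e^{-2\beta}$ and
\begin{gather*}
w(\theta):=\coth2\beta-\cosh2\beta\cos\theta-\ii\sinh2\beta\sin\theta,\\
\varphi:=\frac{w}{|w|},\qquad f:=\frac{1-\tau\varphi}{1-\tau^2}.
\end{gather*}
On $[-\pi,\pi]$, the function $w$ vanishes only if $\beta=\beta_c$ and $\theta=0$. With $\hat f(r)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\ii r\theta}f(\theta)\,d\theta$, define
\[
\Delta_n:=\det\big(\hat f(i-i')\big)_{1\le i,i'\le n},\qquad
\lambda(\beta):=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|f(\theta)|\,d\theta\Big).
\]

\begin{theorem}\label{ising}
Let $0<\beta<\infty$, and let $\X_n$ be an $n\times n$ window of any infinite volume Gibbs measure of this model. Then $\P(x_1=x_2)=\Delta_n$, and for some $c=c(\beta)>0$,
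\[
\P(\det\X_n=0)=2(n-1)\,\Delta_n\,\big(1+O(e^{-cn})\big)=\big(\lambda(\beta)+o(1)\big)^n .
\]
Conditionally on being singular, $\X_n$ has two equal neighboring rows or columns with probability $1-O(e^{-cn})$. If $\beta\neq\beta_c$, then $\Delta_n/\lambda(\beta)^n$ has a finite positive limit. At the critical point,
\[
\lambda(\beta_c)=2^{1/4}e^{-G/\pi}=0.888\ldots,\qquad G=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}.
\]
\end{theorem}

\begin{rem}
At $\beta=0$, all pairs of rows or columns are equally likely to agree, so the first formula fails there. An arbitrarily weak interaction singles out the $2(n-1)$ neighboring pairs.
\end{rem}

\begin{rem}
For a general field satisfying only (A1) and (A2), we do not claim that $\gamma_n(\ell)$ is dominated by $\P(\Loc_n)$. Moreover, the method is arithmetic. It concerns exact singularity, and does not give sharp tail bounds for the smallest singular value.
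\end{rem}

\section{Examples}\label{examples}

Throughout, we use that for $k\le d$ there are only finitely many sets of the form $\{s\in S^k:v\cdot s=0\}$. Hence $\Loc_n$ is a union of $O(n^d)$ events, each of which prescribes one linear relation among given rows or given columns.

\subsection{Independent Entries}

For independent uniform signs we have $\gamma_n(\ell)=2^{-n}$, and a given relation holds with probability at most $2^{-n}$. Theorem \ref{main} thus contains the rate $(1/2+o(1))^n$ of \cite{Tik}. That result is not used in our proof.

\subsection{Independent Markov Columns}

Let the columns be independent copies of a stationary Markov chain $(a(i))_{i\in\N}$ on $S$, not necessarily reversible, with transition probabilities $P(s,t)>0$. Then (A1) and (A2) hold with $R=1$ and $\kappa=\min P(s,t)^2$. Put
\[
\rho_{\rm row}:=\sup\P\big(v_1a(i_1)+\dots+v_ka(i_k)=0\big),
\]
where $k\le d$, $i_1<\dots<i_k$ and $v\in\R^k\setminus\{0\}$. Let $\rho_{\rm col}$ be the largest spectral radius of a restriction of $P^{\otimes k}$ to a nonempty set $\{s\in S^k:v\cdot s=0\}$, with $k$ and $v$ as before.

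\begin{corollary}\label{chains}
In this situation,
\[
\lim_{n\to\infty}\P(\det\X_n=0)^{1/n}=\max(\rho_{\rm row},\rho_{\rm col}).
\]
Unless all $P(s,t)$ are equal, there is $c>0$ such that $\P(\det\X_n=0)=(1+O(e^{-cn}))\,\P(\Loc_n)$.
\end{corollary}

\begin{proof}
A relation among rows must hold in each of $n$ independent columns. A relation among $k$ columns forces the product chain to stay in a hyperplane for $n$ steps. By the Perron--Frobenius theorem, $\P(\Loc_n)^{1/n}\to\max(\rho_{\rm row},\rho_{\rm col})$.

Let $\rho_\alpha$ be the spectral radius of the matrix $(P(s,t)^\alpha)_{s,t}$. The choice $v=(1,-1)$ shows that $\rho_2\le\rho_{\rm col}$, and
\[
\gamma_n(2)=\Big(\sum_x\P(x_1=x)^{3/2}\Big)^2=O\big(\rho_{3/2}^{2n}\big).
\]
If $u>0$ is the right eigenvector for $\rho_2$, the Cauchy--Schwarz inequality gives
\[
\sum_tP(s,t)^{3/2}u(t)^{1/2}\le(\rho_2u(s))^{1/2}.
\]
Thus $\rho_{3/2}^2\le\rho_2$, and the inequality is strict unless $P(s,t)u(t)$ is independent of $t$ for every $s$. In that case all rows of $P$ agree, so $u$ is constant, and then so is $P$. Now apply Theorem \ref{main} with $\ell=2$.
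\end{proof}

For instance, if a chain on $\{\pm1\}$ keeps its sign with probability $\alpha\in(0,1)$, the rate is $\alpha_*=\max(\alpha,1-\alpha)$. Indeed, in any relation the last variable is determined by the others, so $\rho_{\rm row},\rho_{\rm col}\le\alpha_*$. One of the relations $a(1)=\pm a(2)$ attains this value.

\subsection{Nearest Neighbor Gibbs Measures}\label{gibbs}

Consider an energy
\[
\sum_{i,j}\Phi_1\big(a(i,j),a(i+1,j)\big)+\Phi_2\big(a(i,j),a(i,j+1)\big),
\]
where $\Phi_1,\Phi_2:S^2\to\R$ and $\Phi_2$ is symmetric. On the cylinder $(\Z/N\Z)\times\Z$ the transfer matrix between columns is symmetric and has positive entries. Under the Gibbs measure $\mu_N$, the columns therefore form a stationary reversible Markov chain. Every limit point of $(\mu_N)$ is a Gibbs measure on $\Z^2$ whose windows satisfy (A1), (A2) and (A3), so Corollary \ref{rev} applies to it. This covers the Gibbs measure whenever it is unique. It also covers these limit points when phases coexist, for example in Potts models at any positive temperature.

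\section{Proof of Theorem \ref{main}}\label{proof}

Only the upper bound needs a proof. We regard $\X=\X_n$ as a matrix over the $p$-adic integers $\Z_p$, for a fixed prime $p$. A kernel vector then solves $v^T\X\equiv0$ modulo every power of $p$, and we estimate the expected number of solutions one power at a time. To create independence, we cut the matrix into strips and condition on the entries between them. This lowers the entropy of some linear combinations of columns, and we condition on these as well.

All estimates hold for $n$ larger than a constant depending only on $S,\kappa,R,\varepsilon,\ell$. They are uniform in the values on which we condition.

\subsection{The strips and the choice of the prime}

We use two consequences of the assumptions.

\begin{enumerate}
\item[(F1)] Given any information on the entries outside a set of $k$ sites, each configuration on this set has probability at least $\kappa^k$.
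\item[(F2)] Sets of interior sites at mutual distances greater than $R$ are conditionally independent, given all entries outside their union.
\end{enumerate}

The first follows from (A1) by successive conditioning. For the second, take two configurations that differ only on a set of interior sites. Changing one site at a time, we see from (A2) that the ratio of their probabilities depends only on the entries within distance $R$ of this set. Hence the conditional law factorizes. By (F1) we have $\kappa^n\le\omega_j\le1$, and so $\gamma_n(\ell)\ge\kappa^n$.

Fix $\varepsilon\in(0,1)$ and $\ell$, and write $\Lambda:=\log(1/\kappa)$. Choose $L\in\N$ with
\begin{equation}\label{L}
4^{1/L}\le e^{\varepsilon},\qquad\frac RL\Big(1+\frac{2\Lambda}\varepsilon\Big)\le\frac18 .
\end{equation}
Let $m:=\lfloor(n-R)/(L+R)\rfloor$, and for $1\le b\le m$ let $J_b$ be the interval of $L$ integers ending at $b(L+R)$. The set $C$ of the remaining indices satisfies $\#C\le Rn/L+L+2R$. The entries whose row or column index lies in $C$ form the \emph{grid}. The \emph{strip} $Y_b$ is the $n\times L$ submatrix with columns in $J_b$, and a \emph{block} is a submatrix indexed by some $J_{b'}\times J_b$. By (F2), the blocks are independent given the grid.

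Put $A:=(\#S)^{2L}$ and $\zeta:=\varepsilon/(L\Lambda)<1$. Cassels' theorem \cite{Cas} states that a finitely generated field of characteristic zero embeds into $\Q_p$ for infinitely many primes $p$, in such a way that finitely many prescribed nonzero elements become units of $\Z_p$. We apply it to $\Q(S)$ and to all nonzero determinants of size at most $\max(d,L)$ with entries in $S\cup(S-S)$. We take $p$ so large that
\begin{equation}\label{p}
\frac1p\le\frac\kappa4,\qquad4p^{-\zeta}\le\frac\kappa2,\qquad2^{A+1}Ap^{-1/2}\le\frac\kappa2 .
\end{equation}
From now on $S\subset\Z_p$, and a bar denotes reduction modulo $p$. Our choice has the following consequence.

\begin{enumerate}
\item[(F3)] A matrix with entries in $S\cup(S-S)$, one of whose sides is at most $\max(d,L)$, has the same rank over $\R$, over $\Q_p$ and over $\F_p$.
\end{enumerate}

A \emph{flat} is a subspace of $\Q_p^L$ of the form $Z^\perp$ with $Z\subset(S-S)^L$. There are at most $2^A$ flats, and $\{0\}$ and $\Q_p^L$ are among them. A \emph{pattern} is a sequence of flats $(W_1,\dots,W_m)$ with
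\[
D:=\#C+\sum_b\dim W_b\le n/2 .
\]
To a pattern we attach the lattice
\[
\Gamma:=\{w\in\Z_p^n:\ w|_{J_b}\in W_b\text{ for all }b\},
\]
which is a direct summand of $\Z_p^n$ of rank $D$. Finally, put
\[
d_1:=2R+(R+1)\lceil p^2/\kappa\rceil,\qquad N_0:=(np)^{d_1}.
\]
At most $N_0$ vectors of $\F_p^n$ have support of size at most $d_1$. Note that $N_0$ is polynomial in $n$.

\subsection{Relations modulo $p$}

Write $\ee(x)=e^{2\pi\ii x}$, and let $\|x\|$ be the distance from $x$ to $\Z$. For $z\in\Z_p$, the fraction $z/p^k$ is understood modulo $1$. If a random variable $\xi$ takes the values $x$ and $x'$ with probability at least $\eta$ each, then
\begin{equation}\label{cos}
|\E\,\ee(\xi)|\le1-2\eta\big(1-|\cos\pi(x-x')|\big)\le\exp\big(-8\eta\|x-x'\|^2\big).
\end{equation}

\begin{lemma}\label{LO}
If $w\in\F_p^n$ has at least $2R+(R+1)s$ nonzero coordinates, then for all $z\in\F_p^n$,
\[
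\P(\bar\X w=z)\le\big(p^{-1}+(\kappa s)^{-1/2}\big)^{n-2R}.
\]
The same holds for $\X^T$.
\end{lemma}

\begin{proof}
Choose $s$ indices $R<j\le n-R$ in the support of $w$ that are congruent modulo $R+1$. Fix a row $R<i\le n-R$, and condition on all entries except the $s$ chosen ones in this row. These are independent by (F2). Distinct elements of $S$ remain distinct modulo $p$. By Fourier inversion, \eqref{cos} and H\"older's inequality, the $i$-th equation holds with conditional probability at most
\[
\frac1p\sum_{t=0}^{p-1}e^{-8\kappa s\|t/p\|^2}\le\frac1p+\int_\R e^{-8\kappa sx^2}dx\le\frac1p+\frac1{\sqrt{\kappa s}} .
\]
Since this holds conditionally on all other rows, the bounds multiply.
\end{proof}

\begin{lemma}\label{generic}
Outside the union of $\Loc_n$ and an event of probability at most $\kappa^n$, the following hold.
\begin{enumerate}
\item[(G1)] Every nonzero $v\in\F_p^n$ with $v^T\bar\X=0$ has at most $\zeta n$ zero coordinates.
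\item[(G2)] For every pattern, $\bar\X$ is injective on $\bar\Gamma$, and $\bar\X\bar\Gamma$ contains at most $N_0$ vectors whose coordinates take at most $A$ distinct values.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F3), a nonzero left or right kernel vector of $\bar\X$ with support of size at most $d$ forces $\Loc_n$. By Lemma \ref{LO}, one with support of size between $d$ and $d_1$ exists with probability at most $2N_0(\kappa/2)^{n-2R}$.

For larger supports, Lemma \ref{LO} gives the bound $(2/p)^{n-2R}$. At most $2^np^{(1-\zeta)n}$ vectors have more than $\zeta n$ zeros. The union of the spaces $\bar\Gamma$ has at most $2^{An}p^{n/2}$ elements, and at most $p^AA^n$ vectors $z$ take at most $A$ values. Therefore, except with probability
\[
\big(2^np^{(1-\zeta)n}+2^{An}p^{n/2}p^AA^n\big)(2/p)^{n-2R},
\]
no vector with support larger than $d_1$ violates (G1), and no such vector in any $\bar\Gamma$ is mapped to one of these $z$. Since $z=0$ is among them, (G1) and (G2) follow. By \eqref{p}, the exceptional probabilities add up to $O(N_0(\kappa/2)^n)$.
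\end{proof}

\subsection{Removing the directions of low entropy}

Fix the grid, and denote the conditional law and expectation by $\P^0$ and $\E^0$. Put $G_j:=\E^0[-\log\omega_j]$, and let $gn$ be the $\ell$-th smallest of $G_1,\dots,G_n$. Thus $g\in[0,\Lambda]$ is a function of the grid. If $j_1,\dots,j_\ell$ index the $\ell$ smallest values, Jensen's inequality gives $e^{-gn}\le\E^0(\omega_{j_1}\cdots\omega_{j_\ell})^{1/\ell}$. Summing over all choices of indices, we obtain
\begin{equation}\label{Eg}
\E\,e^{-gn}\le n^\ell\gamma_n(\ell).
\end{equation}
We will show that
\begin{equation}\label{goal}
\P^0\big(\det\X=0,\ \text{(G1) and (G2) hold}\big)\le e^{-(g-5\varepsilon)n}.
\end{equation}
Together with Lemma \ref{generic}, \eqref{Eg} and $\gamma_n(\ell)\ge\kappa^n$, this proves the theorem with $6\varepsilon$ in place of $\varepsilon$. We may assume $g\ge4\varepsilon$, since otherwise \eqref{goal} is trivial. Put $h:=g-2\varepsilon\ge2\varepsilon$.

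For a matrix $y$ and a subspace $W$, we write $y|_W$ for the restriction of the map $w\mapsto yw$ to $W$.

\begin{lemma}\label{entropy}
There are flats $W_b$ and sets $T_b\subset S^{n\times L}$, $1\le b\le m$, depending on the grid, with the following properties. We have $\#C+\sum_b\dim W_b\le n/4$, and $\P^0(Y_b\notin T_b)\le e^{-c_0n}$ for a constant $c_0>0$. For all $y\in T_b$ and all flats $W\supset W_b$,
\begin{equation}\label{dense}
\P^0\big(Y_b|_W=y|_W\ \big|\ Y_b|_{W_b}=y|_{W_b}\big)\le e^{-hn\dim(W/W_b)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ denote Shannon entropy under $\P^0$, and put $H_j:=H(x_j\mid x_1,\dots,x_{j-1})$. The difference $G_j-H_j$ is an averaged relative entropy, hence nonnegative. By the chain rule and (F1),
\begin{equation}\label{deficit}
\sum_{j=1}^n(G_j-H_j)=-\log\P(\text{the grid takes the given value})\le2\Lambda n\,\#C .
\end{equation}

Let $W_b$ minimize $H(Y_b|_W)-(g-\varepsilon)n\dim W$ over all flats, and put $\delta:=\sum_b\dim W_b$. Comparison with $W=\{0\}$ gives $\sum_bH(Y_b|_{W_b})\le(g-\varepsilon)n\delta$.

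For a lower bound, choose a basis $w_1,w_2,\dots$ of $W_b$ whose last nonzero coordinates occupy distinct positions $j_1<j_2<\cdots$ of $J_b$. The columns preceding $x_{j_l}$ determine $Y_bw_1,\dots,Y_bw_{l-1}$. Given these columns, $Y_bw_l$ determines $x_{j_l}$. Hence $H(Y_b|_{W_b})\ge\sum_lH_{j_l}$. Summing over $b$, and using \eqref{deficit} and the definition of $g$, we find
\[
(g-\varepsilon)n\delta\ge(\delta-\ell)gn-2\Lambda n\,\#C .
\]
So $\delta\le\Lambda(\ell+2\#C)/\varepsilon$, and \eqref{L} yields $\#C+\delta\le n/8+O(1)$.

Let $T_b$ consist of those $y$ of positive $\P^0$-probability that satisfy \eqref{dense} for all flats $W\supset W_b$. Fix $W\supsetneq W_b$. Restrictions to subspaces are determined row by row, and the blocks are independent. Thus the negative logarithm of the left side of \eqref{dense}, evaluated at $y=Y_b$, is a sum of $m$ independent variables with values in $[0,\Lambda L^2]$. By minimality, its mean satisfies
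\[
H(Y_b|_W)-H(Y_b|_{W_b})\ge(g-\varepsilon)n\dim(W/W_b).
\]
Hoeffding's inequality now gives $\P^0(Y_b\notin T_b)\le2^A\exp(-2\varepsilon^2n/(\Lambda^2L^4))$.
\end{proof}

The strips are independent under $\P^0$. Consequently,
\begin{equation}\label{atypical}
\P^0\Big(\#\{b:Y_b\notin T_b\}>\frac n{4L}\Big)\le2^me^{-c_0n^2/(4L)}\le\kappa^n .
\end{equation}

\subsection{Equidistribution modulo prime powers}

Fix a set $B\subset\{1,\dots,m\}$ with $\#B\le n/(4L)$. It will play the role of $\{b:Y_b\notin T_b\}$. Replacing $W_b$ by $\Q_p^L$ for $b\in B$, we obtain a pattern, with lattice $\Gamma$ of rank $D$. We condition further on $\X|_\Gamma$, and call the resulting law $\P^1$. Blocks and strips remain independent.

Whether (G2) holds for this pattern is now decided, and we assume that it does. Then $F:=\X\Gamma$ is a fixed direct summand of $\Z_p^n$ of rank $D$.

For $b\notin B$, put $L_b:=L-\dim W_b$, so that $\sum_{b\notin B}L_b=n-D$. Let $U_b$ be an $L\times L_b$ matrix whose columns extend a basis of $W_b\cap\Z_p^L$ to a basis of $\Z_p^L$. Let $V_k$ be the set of all $v\in(\Z/p^k\Z)^n$ that are orthogonal to $F$ modulo $p^k$ and for which $\bar v$ has at most $\zeta n$ zeros. Then $\#V_k\le p^{k(n-D)}$. For $v\in V_k$ define
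\[
\rho_{b,k}(v):=\P^1\big(Y_b\in T_b,\ v^TY_bU_b\equiv0\bmod p^k\big).
\]

\begin{lemma}\label{equi}
Let $M>0$ be fixed and $n$ large. For all $b\notin B$ and all $k\ge1$ with $p^k\le e^{(h-\varepsilon)n}$,
\[
\#\big\{v\in V_k:\ \rho_{b,k}(v)>2p^{-kL_b}\big\}\le2e^{-Mn}\,\#V_k .
\]
\end{lemma}

\begin{proof}
Write $q=p^k$, $Y=Y_b$, $U=U_b$ and $T=T_b$. Call a value of $Y$, or of one of its rows, \emph{possible} if it has positive $\P^1$-probability. We discard the impossible elements of $T$, and we may assume $T\neq\emptyset$ and $L_b\ge1$. The conditioning constrains each row separately. So the possible values of $Y$ form a product set, and by (F1) each possible value of a row has probability at least $\kappa^L$, given the other rows.

Fix $\bar v\in V_1$, and let $v$ be uniformly distributed on the elements of $V_k$ that reduce to $\bar v$. It suffices to show that $\rho_{b,k}(v)>2q^{-L_b}$ has probability at most $2e^{-Mn}$. If a basis of $F$ is extended to a basis of $\Z_p^n$, then the scalar products of $v$ with the added vectors are independent, and each is uniform on one residue class modulo $p$ in $\Z/q\Z$.

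\medskip
\emph{Step 1: Two estimates modulo $p$.}
For every subspace $E\subset\F_p^{L_b}$ and every $y\in T$,
\begin{equation}\label{atom}
\P^1\big(\bar Y\bar U|_E=\bar y\bar U|_E\big)\le e^{-hn\dim E}.
\end{equation}
Indeed, let $Z$ be the set of $z\in(S-S)^L$ with $z\perp W_b$ and $\bar z\perp\bar UE$. Its rank modulo $p$ is at most $L-\dim W_b-\dim E$. By (F3), the flat $W=Z^\perp\supset W_b$ satisfies $\dim(W/W_b)\ge\dim E$. On the event in \eqref{atom}, all rows of $Y-y$ lie in $Z$, so that $Y|_W=y|_W$. Now use \eqref{dense}.

Next, for every fixed $t\in\F_p^{L_b}$,
\begin{equation}\label{coset}
\text{a coset of $\bar F$ contains at most $N_0$ vectors $\bar y\bar Ut$ with $y\in S^{n\times L}$.}
\end{equation}
This follows from (G2), because the coordinates of the difference of two such vectors take at most $A$ values.

\medskip
\emph{Step 2: A small set of rows.}
Let $t\in\F_p^{L_b}\setminus\{0\}$. Call row $i$ \emph{active} if it has two possible values whose difference $z_i$ satisfies $\bar z_i\cdot\bar Ut\ne0$. The vector $\bar Y\bar Ut$ depends only on the active rows. If there are $n'$ of them, \eqref{atom} gives $\kappa^{Ln'}\le e^{-hn}$, so $n'\ge2\zeta n$. Rows in $C$ are not active. Hence there is a set $I'$ of at least $\zeta n/L$ active rows $i$ that lie in different blocks and have $\bar v_i\neq0$.

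Switching these rows between their two values produces $2^{\#I'}$ different vectors $\bar y\bar Ut$. If the unit vectors $e_i$, $i\in I'$, have rank $r'$ modulo $\bar F$, then $2^{\#I'}\le N_0p^{r'}$ by \eqref{coset}. Thus $r'\ge\zeta n/(2L\log p)$. Put
\[
\eta:=\min\Big\{\frac{\zeta}{2L\log p},\ \frac{\varepsilon}{2p^L(L\Lambda+\log p)}\Big\},\qquad n_1:=\lfloor\eta n\rfloor .
\]
Choose $I_t\subset I'$ with $n_1$ elements such that the $e_i$, $i\in I_t$, are independent modulo $\bar F$. The union $I$ of all sets $I_t$ satisfies
\begin{equation}\label{I}
(\kappa^{-L}p)^{\#I}\le e^{\varepsilon n/2}.
\end{equation}

\medskip
\emph{Step 3: Decay of the Fourier coefficients.}
Let $Y'$ be the matrix $Y$ with the rows in $I$ replaced by zero. For $t\in(\Z/q\Z)^{L_b}$ put
\[
\psi_t(y'):=\E^1\Big[\ee\Big(\frac1q\sum_{i\in I}v_i(YUt)_i\Big)\ \Big|\ Y'=y'\Big].
\]
This depends on $v$ only through $(v_i)_{i\in I}$. We claim that there is a constant $c>0$, depending on $M$, such that with probability at least $1-e^{-Mn}$ over $v$,
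\begin{equation}\label{gap}
|\psi_t(y')|\le e^{-cn}\qquad\text{for all }t\neq0\text{ and all }y'.
\end{equation}

Write $t=p^{k-j}t'$ with $1\le j\le k$ and $\bar t'\neq0$. The rows in $I_{\bar t'}$ lie in different blocks, so they are independent given all other rows. By \eqref{cos},
\[
|\psi_t(y')|\le\exp\Big(-8\kappa^L\sum_{i\in I_{\bar t'}}\|v_iu_i/p^j\|^2\Big),
\]
where $u_i=z_i\cdot Ut'$ is a unit that does not depend on $y'$.

For an integer $j_0\ge1$, call $i$ \emph{small} if $\|v_iu_i/p^j\|<p^{-j_0}$. As $v_i$ is a unit, no index is small when $j\le j_0$. When $j>j_0$, the variables $v_iu_i/p^j$, $i\in I_{\bar t'}$, are independent by the choice of $I_{\bar t'}$. Each is uniform on $p^{j-1}$ equally spaced points of $\R/\Z$, so each index is small with probability at most $3p^{-j_0}$. The probability that at least $n_1/2$ indices are small for some $t$ is therefore at most
\[
q^L\,2^{n_1}(3p^{-j_0})^{n_1/2}.
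\]
Since $q\le e^{\Lambda n}$, this is at most $e^{-Mn}$ for a large constant $j_0$. On the complementary event, $|\psi_t|\le\exp(-4\kappa^Lp^{-2j_0}n_1)$ for all $t\ne0$. This proves the claim.

\medskip
\emph{Step 4: A moment estimate.}
Let $T'$ be the image of $T$ under $y\mapsto y'$. We enlarge the event $Y\in T$ to $Y'\in T'$ and apply Fourier inversion. This gives $q^{L_b}\rho_{b,k}(v)\le1+\Sigma(v)$, where
\[
\Sigma(v):=\sum_{t\neq0}\E^1\big[\ind_{T'}(Y')\,\psi_t(Y')\,\ee(v^TY'Ut/q)\big].
\]
The terms for $t$ and $-t$ are conjugate, so $\Sigma(v)$ is real.

Let $F^+$ be the intersection of $\Z_p^n$ with the $\Q_p$-span of $F$ and the $e_i$, $i\in I$. It is a direct summand of rank at most $D+\#I$. Condition on the scalar products of $v$ with $F^+$. This fixes all $\psi_t$, and we assume that \eqref{gap} holds. Write $\E_v$ for the remaining average over $v$. For $x\in\Z_p^n$, the mean $\E_v\,\ee(v\cdot x/q)$ vanishes unless $px\in F^++q\Z_p^n$.

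Fix an even integer $r>M/c$, and let $Y^{(1)},\dots,Y^{(r)}$ be independent copies of $Y$. The columns of $Y-Y'$ lie in $F^+$. Expanding the power, we obtain
\begin{equation}\label{moment}
\E_v\,\Sigma(v)^r\le e^{-cnr}\ \E^1\Big[\mathcal N\prod_{l=1}^r\ind_{T'}\big((Y^{(l)})'\big)\Big],
\end{equation}
where $\mathcal N$ counts the tuples $(t_1,\dots,t_r)$ modulo $q$ with
\[
p\sum_{l=1}^rY^{(l)}Ut_l\in F^++q\Z_p^n .
\]

Let $F_l\subset\F_p^n$ be spanned by $\bar F^+$ and the columns of $\bar Y^{(l')}\bar U$ for $l'<l$. Put
\[
E_l:=\{t\in\F_p^{L_b}:\bar Y^{(l)}\bar Ut\in F_l\},\qquad\nu:=\sum_l\dim E_l .
\]
Among the $rL_b$ columns of the matrices $\bar Y^{(l)}\bar U$, there are $rL_b-\nu$ that are independent modulo $\bar F^+$. Once the other $\nu$ coordinates of $(t_1,\dots,t_r)$ are chosen, the coordinates belonging to these columns are determined modulo $q/p$. Hence
\begin{equation}\label{count}
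\mathcal N\le p^{rL}\prod_{l=1}^rq^{\dim E_l}.
\end{equation}

Now condition on the first $l-1$ copies, and fix a subspace $E\neq\{0\}$. The space $F_l$ is a union of at most $p^{\#I+rL}$ cosets of $\bar F$. We apply \eqref{coset} to each vector of a basis of $E$, and then use \eqref{atom}, to get
\[
\P^1\big(Y\in T,\ \bar Y\bar UE\subset F_l\big)\le\big(N_0\,p^{\#I+rL}e^{-hn}\big)^{\dim E}.
\]
The event $\bar Y\bar UE\subset F_l$ depends only on $Y'$. Moreover, $\P^1(Y\in T\mid Y')\ge\kappa^{L\#I}$ when $Y'\in T'$. By \eqref{I} and $q\le e^{(h-\varepsilon)n}$, it follows that
\[
q^{\dim E}\,\P^1\big(Y'\in T',\ \bar Y\bar UE\subset F_l\big)\le\big(N_0\,p^{rL}e^{-\varepsilon n/2}\big)^{\dim E}.
\]
The right side tends to zero, and there are at most $p^{L^2}$ subspaces $E$. So the conditional mean of $\ind_{T'}((Y^{(l)})')\,q^{\dim E_l}$ is at most $2$.

By \eqref{moment} and \eqref{count}, we conclude that
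\[
\E_v\,\Sigma(v)^r\le(2p^Le^{-cn})^r\le e^{-Mn}.
\]
Thus $\Sigma(v)>1$ has conditional probability at most $e^{-Mn}$. Adding the probability that \eqref{gap} fails completes the proof.
\end{proof}

\subsection{Counting the kernel vectors}

Take $M:=\log(4p/\kappa)$, and let $k_*$ be the largest integer with $p^{k_*}\le e^{(h-\varepsilon)n}$. Then $1\le k_*\le\Lambda n$. Call $v\in V_k$ \emph{regular} if $\rho_{b,k}(v)\le2p^{-kL_b}$ for all $b\notin B$. Call it a \emph{solution} if $Y_b\in T_b$ and $v^TY_bU_b\equiv0\bmod p^k$ for all $b\notin B$. By the independence of the strips,
\begin{equation}\label{solution}
\P^1(v\text{ is a solution})\le2^mp^{-k(n-D)}\qquad\text{for regular }v\in V_k .
\end{equation}

Suppose that $\det\X=0$, that (G1) holds, and that $Y_b\in T_b$ for all $b\notin B$. There is $v\in\Z_p^n$ with $\bar v\neq0$ and $v^T\X=0$. For every $k$, its reduction modulo $p^k$ lies in $V_k$ and is a solution. We distinguish two cases.

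\medskip
\emph{Case 1: The reduction is not regular for some $k\le k_*$.}
Take the least such $k$. By Lemma \ref{equi}, at most $2me^{-Mn}p^{k(n-D)}$ elements of $V_k$ are not regular. If such an element is regular modulo $p^{k-1}$, it is a solution with probability at most $2^mp^{-(k-1)(n-D)}$, by \eqref{solution}. For $k=1$ this bound is trivial. So this case has probability at most
\[
2mk_*\,2^mp^ne^{-Mn}\le\kappa^n .
\]

\emph{Case 2: The reduction modulo $p^{k_*}$ is regular.}
Its multiples by units are at least $p^{k_*}/2$ different regular solutions. By \eqref{solution}, the expected number of regular solutions in $V_{k_*}$ is at most $2^m$. So this case has probability at most
\[
2^{m+1}p^{-k_*}\le2^{m+1}p\,e^{-(g-3\varepsilon)n}.
\]

We integrate these bounds over those values of $\X|_\Gamma$ that are compatible with (G2), sum over the at most $2^m$ sets $B$, and add \eqref{atypical}. The left side of \eqref{goal} is then at most
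\[
2p\,4^me^{-(g-3\varepsilon)n}+(2^m+1)\kappa^n .
\]
Since $4^m\le e^{\varepsilon n}$ and $\kappa^n\le e^{-gn}$, this proves \eqref{goal}, and with it Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{ising}}\label{isingproof}

In view of Corollary \ref{rev}, we have to compute $\P(x_1=x_2)$ and to show that every other short relation is exponentially less likely.

By the theorem of Aizenman and Higuchi \cite{Aiz,Hig}, every Gibbs measure is a mixture of the plus and minus states $\mu^\pm$. These are exchanged by the global spin flip, and all events in the theorem are invariant under this flip. So we may take $\P=(\mu^++\mu^-)/2$. This is the only flip-invariant Gibbs measure. Hence it is invariant under translations and transposition, and it is the limit of the cylinder measures $\mu_N$ of Section \ref{gibbs}. We always take $N\ge4$ even. Conditions (A1)--(A3) hold with $R=1$ and $\kappa=(1+e^{8\beta})^{-1}$, and (F1) holds for $\mu_N$ as well.

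For $x,y\in\{\pm1\}^N$ put $V(x)=\exp(\beta\sum_ix_ix_{i+1})$ and $K(x,y)=e^{\beta x\cdot y}$. We regard $V$ as a diagonal matrix. Let $\varrho$ be the largest eigenvalue of $\mathsf T=V^{1/2}KV^{1/2}$, with positive unit eigenvector $\psi$. Under $\mu_N$, the full columns $\xi_j$ form the stationary chain with
\[
P(x,y)=\frac{\mathsf T(x,y)\psi(y)}{\varrho\,\psi(x)},\qquad\pi_N(x)=\psi(x)^2 .
\]
If $\sigma_i$ is the operator that flips the $i$-th spin, then $K=e^{\beta N}\prod_i(1+\tau\sigma_i)$ is positive definite. Thus $P$ is self-adjoint on $L^2(\pi_N)$, and $0\le P\le1$. We write
\[
u_t(N,n):=\mu_N\big(a(i,0)=a(i,t)\text{ for }1\le i\le n\big).
\]

\subsection{Two neighboring columns}

\begin{lemma}\label{adjacent}
We have $\P(x_1=x_2)=\Delta_n$ and $\P(x_1=-x_2)\le\tau^n\Delta_n$. Both $\Delta_n^{1/n}$ and $u_1(N,N)^{1/N}$ converge to $\lambda(\beta)$.
\end{lemma}

\begin{proof}
The vector $\Omega=\varrho^{-1/2}K^{1/2}V^{1/2}\psi$ is the top unit eigenvector of $K^{1/2}VK^{1/2}$. Forcing two neighboring columns to agree in row $i$ replaces the factor $1+\tau\sigma_i$ of $K$ by $1$. Forcing them to disagree replaces it by $\tau\sigma_i$. Hence
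\begin{equation}\label{u1}
u_1(N,n)=\Big\langle\Omega,\prod_{i\le n}(1+\tau\sigma_i)^{-1}\Omega\Big\rangle=\Big\langle\Omega,\prod_{i\le n}\frac{1-\tau\sigma_i}{1-\tau^2}\,\Omega\Big\rangle .
\end{equation}
For opposite columns, the positive operator in \eqref{u1} is multiplied by the commuting operator $\tau^n\sigma_1\cdots\sigma_n\le\tau^n$. So their probability is at most $\tau^nu_1(N,n)$.

The free fermion solution of Schultz, Mattis and Lieb \cite{SML} gives, for every $I\subset\{1,\dots,N\}$,
\begin{equation}\label{wick}
\Big\langle\Omega,\prod_{i\in I}\sigma_i\,\Omega\Big\rangle=\det\big(\varphi_N(i-i')\big)_{i,i'\in I},\qquad
\varphi_N(r):=\frac1N\sum_\theta e^{-\ii r\theta}\varphi(\theta),
\end{equation}
where $\theta$ runs over the odd multiples of $\pi/N$ in $(-\pi,\pi)$.

We recall the computation in order to identify the symbol. Let $s_i$ be multiplication by the $i$-th spin, and put $\mathsf A_i=\sigma_1\cdots\sigma_{i-1}s_i$ and $\mathsf B_i=\mathsf A_i\sigma_i$. These operators anticommute, and $\mathsf A_i^2=1$, $\mathsf B_i^2=-1$. Further, $\sigma_i=\mathsf A_i\mathsf B_i$ and $s_is_{i+1}=\mathsf B_i\mathsf A_{i+1}$, where $\mathsf A_{N+1}=-\mathsf A_1$ on flip-invariant vectors. The transfer operator $K^{1/2}VK^{1/2}$ formed with this boundary condition has the Fock vacuum $\Omega$ as its top eigenvector \cite{SML}. Conjugation by this operator acts on the span of $\hat{\mathsf A}=\sum_re^{-\ii r\theta}\mathsf A_r$ and $\hat{\mathsf B}=\sum_re^{-\ii r\theta}\mathsf B_r$ by the matrix
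\[
\begin{pmatrix}\chi&-w(\theta)\\-\overline{w(\theta)}&\chi\end{pmatrix},\qquad\chi=\cosh2\beta\coth2\beta-\cos\theta,
\]
which has determinant one. The eigenvalue $\chi+|w|>1$ belongs to $\varphi(\theta)\hat{\mathsf A}-\hat{\mathsf B}$, so this operator annihilates $\Omega$. For $i\neq i'$, the matrices $\mathsf A_i\mathsf A_{i'}$ and $\mathsf B_i\mathsf B_{i'}$ are real and antisymmetric, so their expectations in $\Omega$ vanish. It follows that $\langle\Omega,\mathsf A_i\mathsf B_{i'}\Omega\rangle=\varphi_N(i-i')$, and Wick's rule gives \eqref{wick}.

Expanding the product in \eqref{u1}, we arrive at
\[
u_1(N,n)=(1-\tau^2)^{-n}\det\big(\delta_{ii'}-\tau\varphi_N(i-i')\big)_{1\le i,i'\le n}.
\]
For fixed $n$, this tends to $\Delta_n$. For $n=N$, it equals $\prod_\theta f(\theta)$, and convergence of Riemann sums gives $u_1(N,N)^{1/N}\to\lambda(\beta)$.

Finally, the $n\times n$ Toeplitz matrix $\Phi_n$ of $\varphi$ has norm at most one, and $n^{-1}\operatorname{tr}\Phi_n^k\to\frac1{2\pi}\int\varphi^k$ for each $k$. The latter is clear for trigonometric polynomials, and extends to bounded symbols by $L^2$-approximation with Fej\'er means. Since $\tau<1$, we may take the limit termwise in
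\[
\frac1n\log\det(1-\tau\Phi_n)=-\sum_{k\ge1}\frac{\tau^k}{k}\,\frac{\operatorname{tr}\Phi_n^k}{n}.
\]
This yields $\Delta_n^{1/n}\to\lambda(\beta)$.
\end{proof}

\subsection{Two columns at distance two}

\begin{lemma}\label{two}
There is $\alpha=\alpha(\beta)<1$ such that $\P(x_1=x_3)\le(\alpha\lambda(\beta))^n$ for all $n$.
\end{lemma}

\begin{proof}
We first consider full columns. The ratio $r(x):=P^2(x,x)/P(x,x)$ is at most one, since $P^2\le P$ as operators. It is proportional to $\sum_yV(y)e^{2\beta x\cdot y}$. After the substitution $y_i\to x_iy_i$, this sum becomes
\[
\sum_y\exp\Big(\beta\sum_ix_ix_{i+1}\,y_iy_{i+1}+2\beta\sum_iy_i\Big),
\]
the partition function of a ring with couplings $\pm\beta$ and field $2\beta$.

Put $t=\tanh\beta$. Changing the coupling on one edge from $-\beta$ to $\beta$ multiplies the partition function by $(1+tz)/(1-tz)$, where $z$ is the mean of $y_iy_{i+1}$ when this edge is removed. Given the other spins, $y_i$ and $y_{i+1}$ are then independent, and each is subject to a field of at least $2\beta-\beta$. Hence $z\ge t^2$. Changing the negative couplings one by one, we obtain
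\[
r(x)\le\vartheta^{\#\{i:\,x_i\neq x_{i+1}\}},\qquad\vartheta:=\frac{1-t^3}{1+t^3}<1 .
\]
Consequently,
\[
u_2(N,N)=\sum_x\pi_N(x)P(x,x)r(x)\le\int\ind_{\{\xi_0=\xi_1\}}\prod_{i=2}^N\vartheta^{\ind\{a(i,0)\ne a(i-1,0)\}}\,d\mu_N .
\]
We remove the factors in the order $i=N,N-1,\dots,2$. Given all other spins, $a(i,0)$ and $a(i,1)$ both equal $-a(i-1,0)$ with probability at least $\kappa^2$. So each factor can be replaced by $\alpha:=1-\kappa^2(1-\vartheta)$, and
\[
u_2(N,N)\le\alpha^{N-1}u_1(N,N).
\]

Now let $N$ be a multiple of $2n$, and divide the rows into $N/n$ intervals of length $n$. The indicator that columns $0$ and $2$ agree on an interval is $\prod_i\frac12(1+a(i,0)a(i,2))$, a polynomial in the spins with nonnegative coefficients. By Griffiths' second inequality (see \cite[Chapter 3]{FV}), such polynomials are positively correlated. Therefore
\[
u_2(N,n)^{N/n}\le u_2(N,N)\le\alpha^{N-1}u_1(N,N).
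\]
Let $N\to\infty$ and use Lemma \ref{adjacent}.
\end{proof}

\subsection{Longer relations}

The next lemma is an application of reflection positivity, in the spirit of \cite{FILS}.

\begin{lemma}\label{parity}
Let $j_1<\dots<j_k$ with $k\ge2$, and let $s\in\{\pm1\}$. Then
\[
\P\big(a(i,j_1)\cdots a(i,j_k)=s\text{ for }1\le i\le n\big)\le\Delta_n .
\]
If $k=2$ and $j_2-j_1\ge2$, the left side is at most $\P(x_1=x_3)$.
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,n\}$, let $s_I$ denote both the function $\prod_{i\in I}x_i$ on $\{\pm1\}^N$ and the unitary operator of multiplication by it. With $t_l=j_{l+1}-j_l$, the probability under $\mu_N$ equals
\[
2^{-n}\sum_Is^{\#I}\big\langle s_I,P^{t_1}s_IP^{t_2}\cdots P^{t_{k-1}}s_I\big\rangle_{\pi_N}.
\]
Each scalar product has the form $\langle P^{1/2}s_I,QP^{1/2}s_I\rangle$ with a contraction $Q$. Its modulus is thus at most $\langle s_I,Ps_I\rangle$, and $2^{-n}\sum_I\langle s_I,Ps_I\rangle=u_1(N,n)$. If $k=2$ and $t_1\ge2$, we use $0\le P^{t_1}\le P^2$ instead and obtain $u_2(N,n)$. Now let $N\to\infty$.
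\end{proof}

\begin{lemma}\label{long}
Let $k\ge3$, $j_1<\dots<j_k$, and let $v_1,\dots,v_k$ be nonzero integers. Then
\[
\P(v_1x_{j_1}+\dots+v_kx_{j_k}=0)\le(1-\kappa^k)^n\Delta_n .
\]
\end{lemma}

\begin{proof}
We may assume that the $v_l$ have no common divisor, and that the set $H=\{s\in\{\pm1\}^k:v\cdot s=0\}$ is not empty. Then the set $O=\{l:v_l\text{ is odd}\}$ is nonempty and has even size. For $s\in H$ we have $\sum_{l:s_l=-1}v_l=\frac12\sum_lv_l$. Modulo $2$, this determines $\prod_{l\in O}s_l$. Let $H'\supset H$ be the set of all $2^{k-1}$ sign vectors with this product. By Erd\H os' bound \cite{Erd},
\[
\#H\le\binom k{\lfloor k/2\rfloor}<2^{k-1}.
\]
Restrict $\X_n$ to the columns $j_1,\dots,j_k$. By (F1), given the other rows, the probability that a row lies in $H$ is at most $1-\kappa^k$ times the probability that it lies in $H'$. We replace $H$ by $H'$ one row at a time, and apply Lemma \ref{parity}.
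\end{proof}

\subsection{Conclusion of the proof}

Let $\mathcal A_n$ be the union of the $2(n-1)$ events that two given neighboring rows or columns are equal. Each of them has probability $\Delta_n$.

A minimal dependent set of rows or columns has at least two elements, and satisfies a relation with nonzero integer coefficients. Hence $\Loc_n\setminus\mathcal A_n$ is covered by $O(n^d)$ events of three kinds: two neighbors are opposite, two non-neighbors agree up to sign, or a relation has between $3$ and $d$ terms. By Lemmas \ref{adjacent}--\ref{long}, each of these has probability $O(e^{-cn}\Delta_n)$ for some $c>0$, and so does the event $x_1=x_3$. Corollary \ref{rev}, with $\varepsilon<c$, now gives
\[
\P(\det\X_n=0)=\P(\mathcal A_n)+O(e^{-c'n}\Delta_n)
\]
for some $c'>0$.

It remains to bound the pairwise intersections of the events in $\mathcal A_n$. Two different column equalities hold together with probability at most $(1-\kappa^4)^n\Delta_n$, by the row-by-row replacement used for Lemma \ref{long}. The same is true for two row equalities. A column equality and a row equality hold together with probability at most $(1-\kappa)^{n-2}\Delta_n$, as one sees by applying (A1) in each of the other $n-2$ columns. The Bonferroni inequalities yield
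\[
\P(\mathcal A_n)=2(n-1)\Delta_n\big(1+O(e^{-c''n})\big)
\]
for some $c''>0$. This proves the asymptotic formula and the statement on the cause of singularity.

If $\beta\neq\beta_c$, the symbol $f$ is real analytic and has positive real part. The strong Szeg\H o theorem \cite[Chapter 5]{BS} then states that $\Delta_n/\lambda(\beta)^n\to\exp\sum_{k\ge1}k\,b_kb_{-k}$, where the $b_k$ are the Fourier coefficients of $\log f$. They are real, so the limit is positive.

If $\beta=\beta_c$, then $\tau=\sqrt2-1$, so that $1-\tau^2=2\tau$ and $1+\tau^2=2\sqrt2\,\tau$. With $s=|\sin(\theta/2)|$ we have $\operatorname{Re}\varphi=\sqrt2\,s/\sqrt{1+s^2}$, and hence
\[
|f|^2=\frac1{\sqrt2\,\tau}\cdot\frac{e^{-\operatorname{arsinh}s}}{\sqrt{1+s^2}} .
\]
The classical integrals
\[
\int_0^{\pi/2}\operatorname{arsinh}(\sin x)\,dx=G,\qquad
\frac1\pi\int_0^{\pi/2}\log(1+\sin^2x)\,dx=\log\frac{1+\sqrt2}2
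\]
give $\lambda(\beta_c)^2=\sqrt2\,e^{-2G/\pi}$. This completes the proof of Theorem \ref{ising}. \qed

\end{document}
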